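# Optimal Guarantees for Large-scale Noisy Subset Selection without a Comparison Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—In large-scale noisy subset selection, $k$ items must be chosen from data spread over $m$ machines, and the objective can be evaluated only within a factor $1\pm\epsilon$. The guarantee of the distributed algorithm DPONSS requires a comparison margin: the better of any two subsets must win a noisy comparison with probability bounded away from $1/2$. Even rounding violates this requirement. In this paper, we assume instead that the expected noisy value never reverses the true order, and determine the best possible approximation factor up to an additive constant. For fixed $\epsilon>0$ and submodularity ratio $\alpha$, this factor is $\frac{2\epsilon}{1-\epsilon}\cdot\frac{\min\{m,k\}}{\alpha}+O(1)$. It is attained on every partition by a new polynomial-time two-round algorithm, DJS. When $k$ is large relative to $m$, the lower bound holds even with polynomially many rounds of repartitioning. Under the original margin assumption, we obtain a guarantee that is never worse than that of DPONSS and has the optimal order $\sqrt{\min\{m,k\}}/\alpha$.**

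***Index Terms*—Subset selection, large-scale, noise, distributed algorithms, approximate submodularity, lower bounds.**

## I. Introduction

Choosing seed users in a network, locations for sensors, or variables for a regression model leads to the same problem:

$$\arg\max_{S\subseteq V} f(S)\quad s.t.\quad |S|\le k, \tag{1}$$

where $V$ is a set of $n$ items and $f$ is monotone. Let OPT be the optimal value. We measure an output $S$ by its *loss* $\mathrm{OPT}/f(S)$, the reciprocal of the approximation ratio.

With exact evaluations on one machine, the greedy algorithm [3], [14] and the Pareto optimization algorithm POSS [18] achieve the ratio $1-e^{-\gamma}$. Here $\gamma$, like the parameter $\alpha$ below, equals 1 when $f$ is submodular.

For large data, GreeDi [13] and DPOSS [16] solve the problem on $m$ parts and then on the union of the $m$ solutions. Write $\mu=\min\{m,k\}$. For submodular $f$ without noise, the loss of GreeDi on arbitrary partitions is $\Theta(\sqrt\mu)$ [12], and random partitions reduce it to a constant [1], [11].

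Noise makes the problem harder. Arbitrary errors of constant relative size rule out an efficient constant approximation [6], [8]. Smoothing handles persistent i.i.d. noise [2], [6], [9], but relies on errors averaging out. PONSS [17] allows biased errors if the better subset wins each comparison with probability at least $1/2+\delta$. Its successor PORE [19] has been studied empirically.

Qian [15] addressed scale and noise together. With $\kappa=\frac{1+\epsilon}{1-\epsilon}$ and a margin $\delta>0$, the algorithm DPONSS of that paper has loss at most

$$\frac{\kappa}{1-e^{-\gamma}}\cdot\min\left\{\frac m\alpha,\frac k\gamma\right\}. \tag{2}$$

The margin is a strong requirement, since it makes arbitrarily small differences in $f$ observable. Without it, the guarantee available in [15] is that of DPOSS, whose loss is $O((1+\epsilon k)\mu)$ for submodular $f$ and $\epsilon\le1/2$.

In this paper, we study *order-preserving* noise, for which $f(S)>f(T)$ implies only $\mathbb E[F(S)]\ge\mathbb E[F(T)]$, where $F$ is the noisy objective. This class contains i.i.d. noise, unbiased noise, rounding, and unknown monotone biases. Such noise can hide a factor $\kappa$ completely, however often a subset is re-evaluated. Our main result (Theorem 5) is that a new two-round algorithm, DJS, has loss at most

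$$\frac{2\epsilon}{1-\epsilon}\cdot\frac\mu\alpha+\frac{\kappa}{\alpha^2}\left(11+\min\left\{6\sqrt\mu,\frac3{\alpha\epsilon^2}\right\}\right). \tag{3}$$

For fixed $\epsilon>0$ and $\alpha$, we show that Eq. (3) is optimal up to an additive term independent of $m$, $k$ and $n$. Although it needs no margin, the guarantee of DJS is better than Eq. (2) whenever $m\ge144/\alpha^2$.

When a margin is available, a simpler argument built on [12] improves Eq. (2) for all parameter values (Theorem 6). Table I summarizes the submodular case.

Table I. Loss of two-round algorithms for submodular $f$ and $\epsilon\le 1/2$.

| Noise | Guarantee in [15] | This paper | Lower bound |
|---|---|---|---|
| Order-preserving, fixed $\epsilon>0$ | $O(k\mu)$ | $\frac{2\epsilon}{1-\epsilon}\mu+O(1)$ | $\frac{2\epsilon}{1-\epsilon}\mu+1$ |
| Order-preserving, any $\epsilon$ | $O((1+\epsilon k)\mu)$ | $O(\epsilon\mu+\sqrt\mu)$ | $\Omega(\epsilon\mu+\sqrt\mu)$ |
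| Margin $\delta>0$ | $O(\mu)$ | $1+2\sqrt\mu$ | $\sqrt\mu/3$ |

Section II fixes the model. Section III proves the lower bounds. Section IV presents and analyzes DJS. Section V treats noise with a margin, and Section VI concludes.

## II. Preliminaries

### A. Subset Selection

Throughout, $f$ is monotone and $f(\emptyset)=0$. We write $f(A\mid S)=f(S\cup A)-f(S)$ and $f(v\mid S)=f(\{v\}\mid S)$. The largest gain available in $W\subseteq V$ is

$$\Delta_W(S)=\max_{v\in W}f(v\mid S),$$

with $\Delta_\emptyset(S)=0$.

**Definition 1** (Submodularity Ratios [3], [20])**.** *The function $f$ has $\alpha$-ratio at least $\alpha\in(0,1]$ if*

$$f(v\mid S)\ge\alpha f(v\mid T)\quad\text{for all } S\subseteq T\subseteq V,\ v\in V. \tag{4}$$

*The ratio $\gamma_{S,l}$ is the largest $\gamma\le 1$ such that $\sum_{v\in T}f(v\mid L)\ge\gamma f(T\mid L)$ for all $L\subseteq S$ and all $T$ disjoint from $L$ with $|T|\le l$. Let $\gamma_{\min}=\min_{|S|=k-1}\gamma_{S,k}$.*

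Every bound involving $\alpha$ refers to functions satisfying Eq. (4).

### B. Large-scale Subset Selection

The ground set is partitioned arbitrarily into $V_1,\dots,V_m$. A machine may evaluate any subset of the items it holds. In a *two-round algorithm with message size $b$*, machine $i$ examines $V_i$ and sends at most $b$ items. A final machine then outputs at most $k$ of the items sent.

Our algorithms use $b=k$. Thus no machine holds more than $N=\max\{n_{\max},mk\}$ items, where $n_{\max}=\max_i|V_i|$.

### C. Noisy Subset Selection

Each evaluation of $S$ returns an independent sample $F(S)$ from a distribution that depends only on $S$. Deterministic noise is a special case.

**Definition 2** (Multiplicative Noise)**.** *For some $\epsilon\in[0,1)$, every evaluation satisfies $(1-\epsilon)f(S)\le F(S)\le(1+\epsilon)f(S)$.*

**Definition 3** (Margin [17])**.** *The noise has margin $\delta$ if $f(S)>f(T)$ implies $\Pr(F(S)>F(T))\ge1/2+\delta$.*

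**Definition 4** (Order-preserving Noise)**.** *Let $g(S)=\mathbb E[F(S)]$. The noise is order-preserving if $f(S)>f(T)$ implies $g(S)\ge g(T)$.*

Neither of the last two conditions implies the other, and we treat both. I.i.d. multiplicative noise is always order-preserving. If its distribution is continuous, however, its margin tends to zero as two distinct values of $f$ approach each other in ratio.

### D. Large-scale Noisy Subset Selection

The following is the result that we improve. The parameter $B$ bounds the number of solutions of each size that DPONSS keeps.

**Theorem 1** (Theorem 4 of [15])**.** *Let $\Lambda=k^2n_{\max}(\log k+\log m)(1+\log m)$. Under multiplicative noise with margin $\delta$, DPONSS with threshold $\theta\ge\epsilon$ and $O(B\Lambda)$ first-round iterations per machine has loss at most*

$$\frac{\kappa}{1-e^{-\gamma_{\min}}}\cdot\min\left\{\frac m\alpha,\frac k{\gamma_{\emptyset,k}}\right\}$$

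*with probability $\frac12(1-O(m\Lambda/B^{2\delta}))$.*

## III. Theoretical Limits under Noise

This section shows what no algorithm can achieve. As in earlier lower bounds for core-sets [10] and inexact oracles [6], [8], we hide a random set $O$ among items that look the same. Algorithms may be randomized and computationally unbounded. Probabilities are over both the instance and the algorithm.

Let $\psi(z)=z$ for $z\le1$, and $\psi(z)=1+(z-1)/\alpha$ for $z\ge1$. For $O\subseteq V$ and $q>0$, set $f(\emptyset)=F(\emptyset)=0$, and for $S\ne\emptyset$ define

$$f(S)=1+(\kappa-1)\,\psi\!\left(\frac{|S\cap O|}q\right),\qquad F(S)=\begin{cases}1+\epsilon,& f(S)\le\kappa,\\ f(S),&\text{otherwise.}\end{cases} \tag{5}$$

A new item of $O$ always gains at least $(\kappa-1)/q$, and gains at most $(\kappa-1)/(\alpha q)$ on a nonempty set. Other items gain nothing on a nonempty set. Hence Eq. (4) holds.

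Since $(1-\epsilon)\kappa=1+\epsilon\le\kappa$, the noise is multiplicative and order-preserving. Moreover, $F(S)=1+\epsilon$ for every nonempty $S$ with $|S\cap O|\le q$.

Theorem 2 concerns two-round algorithms. Its first part is the bound that DJS matches. The second extends the known square-root barrier [10], [12] to $\alpha<1$. The third shows that the term $k/\gamma_{\emptyset,k}$ cannot be improved in order using $\gamma$ alone; a related streaming bound for $\gamma=1/2$ appears in [4].

**Theorem 2.** *Let every part have $n_0\ge k$ items. In each case below, there is a distribution over instances on which every two-round algorithm with message size $b$ has the stated loss with probability at least $1-kb/n_0$.*

1) *Under deterministic order-preserving multiplicative noise, the loss is at least $\kappa+(\kappa-1)(\mu-1)/\alpha$.*
2) *Without noise and for $\mu\ge9$, the loss is at least $1+(\sqrt\mu/3-1)/\alpha$.*
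3) *Without noise and for $\mu\ge2$ and any $C\ge1$, the loss is at least $k/(34C^2)$, on functions with $\gamma_{S,l}\ge\frac{2C}{2C+1}$ for all $S,l$.*

*Proof.* In each case, $O$ consists of $q$ uniformly random items from each of several parts, and $|O|\le k$. The restriction of $F$ to each part will not depend on $O$. The items sent are then independent of $O$, so the output misses $O$ with probability at least $1-kb/n_0$. It remains to compare $f(O)$ with the feasible sets that miss $O$. We write $o_i=|S\cap O\cap V_i|$.

1) Use Eq. (5) with $q=1$ and $\mu$ parts. Every nonempty subset of a part has noisy value $1+\epsilon$. A set missing $O$ has value at most 1, whereas $f(O)=\kappa+(\kappa-1)(\mu-1)/\alpha$.

2) Use $q=\lfloor k/\mu\rfloor$ and $\mu$ parts. Let $t=q\sqrt\mu$, and define

$$\phi(S)=t-q+\sum_{i=1}^m\min\left\{q,\ o_i+\frac{|(S\cap V_i)\setminus O|}{\sqrt\mu}\right\},\qquad h(S)=\min\{|S|,\phi(S)\}.$$

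The function $\phi$ is monotone and submodular, with gains at most 1. Thus $|S|-\phi(S)$ is monotone and supermodular, and so is its positive part. Subtracting this positive part from $|S|$ gives $h$, which is therefore submodular. It is also monotone, with $h(\emptyset)=0$. The slopes of $\psi$ lie in $[1,1/\alpha]$, so $f=\psi(h/(3t))$ satisfies Eq. (4).

For $S\subseteq V_i$, we have

$$t\ge\phi(S)\ge t-q+q\min\{1,|S|/t\}\ge\min\{|S|,t\}.$$

Hence $h(S)=\min\{|S|,t\}$, independently of $O$. As $k\le2q\mu$, a feasible set missing $O$ has $h(S)\le t+k/\sqrt\mu\le3t$, and so $f(S)\le1$. On the other hand, $h(O)=q\mu$ gives $f(O)=\psi(\sqrt\mu/3)$.

3) Use $q=\lfloor k/2\rfloor$ and the parts $V_1,V_2$. Let $\chi_i\in\{0,1\}$ indicate whether $S$ meets $V_i$. With $K=2C(C+1)$ and $H(x,y)=xy/(x+y)$, define

$$f(S)=K(\chi_1+\chi_2)+\chi_1\chi_2H(C+o_1,C+o_2).$$

This function is monotone, and its restriction to each part is independent of $O$. A set missing $O$ has value at most $2K+C/2\le8.5C^2$, while $f(O)\ge(C+q)/2\ge k/4$.

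To bound $\gamma$, take disjoint sets $L$ and $T$. The function $H$ is concave, and for $x,y\ge C$,

$$H(x+1,y)-H(x,y)=\frac{x+y}{x+y+1}\,\partial_xH(x,y)\ge\frac{2C}{2C+1}\,\partial_xH(x,y).$$

The same holds for $y$. This gives the required ratio when $L$ meets both $V_1$ and $V_2$.

Otherwise, let $r$ count the items of $T$ in those of $V_1,V_2$ that $L$ misses. If $r=0$, then $f(T\mid L)=0$. If $r\ge1$, each of these items gains at least $K$, while $H(x,y)\le\min\{x,y\}$ gives

$$f(T\mid L)\le Kr+C+r\le r(K+C+1).$$

The ratio is thus at least $K/(K+C+1)=2C/(2C+1)$. □

The linear term in part 1) also survives extra rounds and repartitioning. An algorithm with *capacity $c$ and $Q$ loads* adaptively chooses $Q$ sets of at most $c$ items each, learns $F$ on all their subsets, and outputs any feasible set. This model allows random partitions, duplication of items, and unlimited exchange of observed values.

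**Theorem 3.** *There are distributions over instances with deterministic order-preserving multiplicative noise such that the following hold.*

1) *For $m\ge2$, every algorithm with capacity $n/m$ and $Q$ loads has loss at least $\kappa+(\kappa-1)(m-2)/\alpha$, with probability at least $1-Qe^{-k/(3m^3)}-k^2/n$.*
2) *For $n\ge4k^4$ and an integer $d\ge1$, every algorithm with capacity $2k$ and $n^d$ loads has loss at least $(\kappa-1)k/(2d)$, with probability at least $1-2/\sqrt n$.*

*Proof.* Use Eq. (5) with a uniformly random $k$-subset $O$ of $V$. Fix the random bits of the algorithm, and run it on the oracle that returns $1+\epsilon$ for every nonempty set. This fixes the loads and the output independently of $O$.

If each of these loads contains at most $q$ items of $O$, the run on $F$ is identical. If the output also misses $O$, which fails with probability at most $k^2/n$, the loss is at least $1+(\kappa-1)\psi(k/q)$.

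For 1), take $q=(1+1/m)k/m$, so that $k/q\ge m-1$. By the Chernoff bound for sampling without replacement [7], a fixed load contains more than $q$ items of $O$ with probability at most $e^{-k/(3m^3)}$.

For 2), take $q=2d$. The corresponding probability is at most

$$\binom k{2d+1}\left(\frac{2k}{n}\right)^{2d+1}\le\left(\frac{2k^2}{n}\right)^{2d+1}\le n^{-d-1/2}.$$

A union bound finishes both cases. □

**Remark 1.** DPONSS uses only the values of sets with fewer than $2k$ items. By part 2), its polynomial-time loss under order-preserving noise can be $\Omega(\epsilon k)$, even for submodular $f$ and constant $m$. Removing the margin therefore requires an algorithm that evaluates large sets.

One could also try to remove the margin by setting $\delta=0$ in Definition 3. That condition is too weak, because ties in probability need not be transitive.

**Theorem 4.** *Let $0<\epsilon<1$ and $n\ge k^6$, and let $d\ge1$ be an integer. There is a distribution over submodular instances with multiplicative noise of margin 0 on which every algorithm making at most $n^d$ evaluations, of sets of any size, has loss at least $\epsilon k/(60d)$ with probability at least $1-2/\sqrt n$.*

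*Proof.* Let $\sigma=\frac15\ln(1+\epsilon)\ge\epsilon/10$, and let $O$ be a uniformly random $k$-subset. Set $f(\emptyset)=F(\emptyset)=0$. For $S\ne\emptyset$, let

$$f_0(S)=1+\frac{|S|}k,\qquad f(S)=f_0(S)+\frac\sigma{2d}|S\cap O|.$$

Call $S$ *typical* if $|S\cap O|\le2d$ or $|S|\ge k^2$. A typical set has $f_0(S)\le f(S)\le e^\sigma f_0(S)$. Let $\ell(S)=\lfloor\sigma^{-1}\ln f_0(S)\rfloor$ for typical sets, and $\ell(S)=\lfloor\sigma^{-1}\ln f(S)\rfloor$ for the others. In both cases,

$$\ell(S)\le\sigma^{-1}\ln f(S)<\ell(S)+2. \tag{6}$$

Define $F(S)=e^{\sigma(\ell(S)+\xi)}$. Here $\xi$ is uniform on $[-\frac14,\frac14]$, and is further shifted by $+2$ or $-2$ with equal probability when $\ell(S)$ is odd. By Eq. (6), $|\ln F(S)-\ln f(S)|\le5\sigma$, so the noise is multiplicative.

Suppose that $f(S)>f(T)>0$. By Eq. (6), $\ell(S)\ge\ell(T)-1$. If $\ell(S)\ge\ell(T)$, then $S$ wins with probability at least $1/2$, since the difference of the two variables $\xi$ is symmetric and continuous. If $\ell(S)=\ell(T)-1$, exactly one level is odd, and its fair sign decides the comparison. Every nonempty set beats $\emptyset$. Thus the noise has margin 0.

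A fixed set is atypical with probability at most $(k^3/n)^{2d+1}\le n^{-d-1/2}$. Run the algorithm on the oracle that treats all sets as typical, which is independent of $O$. With probability at least $1-2/\sqrt n$, all queries and the output are typical, and the true run with the same randomness is identical. The output then has value at most $2e^\sigma<3$, whereas $f(O)\ge\sigma k/(2d)$. □

## IV. The DJS Algorithm

Under order-preserving noise, all small extensions of a subset may have the same noisy value. The Jump-and-Shrink (JS) procedure in Algorithm 1 crosses such a plateau from above. It jumps to the whole local ground set, and then shrinks this set while keeping it visibly better than the current solution. When no shrinking step is possible, the exchange argument of local search [14] bounds the gains of all items, even though these gains cannot be observed.

Let $G(S)$ be the mean of $M$ evaluations of $S$. Each run of JS computes $G(S)$ when it is first needed and then stores it. Define

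$$\beta=\left(1+\frac1{17\mu}\right)^{1/(N+1)},\qquad\lambda=\kappa\beta^{N+1}=\kappa\left(1+\frac1{17\mu}\right).$$

We use three terms, relative to the local ground set $W$ and the current solution $Y$.

- The *extensions* of $S$ are $S$ itself and the sets $S\cup\{v\}$ with $v\in W$.
- A set $X$ is *high* if $G(X)>\beta^{|X|}G(Y)$.
- A *neighbor* of $X$ is a set $X'$ with $Y\subseteq X'\subseteq W$, $|X'|<|X|$ and $|X\setminus X'|\le2$.

The threshold for being high grows with the size of the set. This separates a high set from any smaller set that is not high by more than the sampling error.

**Algorithm 1** JS Algorithm

**Input**: a ground set $W$, a noisy objective $F$, a budget $k$
**Parameter**: $M,\beta$
**Output**: a subset $Y\subseteq W$ with $|Y|\le k$, together with $G(Y)$
**Process**:

1. Let $S=\emptyset$.
2. Let $Y$ be an extension of $S$ with the largest $G$ value.
3. If $W$ is not high, **return** $Y$. Otherwise, let $X=W$.
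4. While $X$ has a high neighbor, replace $X$ by such a neighbor.
5. If $|X|\ge k$, **return** $Y$. Otherwise, let $S=X$ and go to line 2.

Algorithm 2 places JS in the two-round scheme of [13], [15], [16].

**Algorithm 2** DJS Algorithm

**Input**: a partition $V_1,\dots,V_m$, a noisy objective $F$, a budget $k$
**Parameter**: $M,\beta$
**Output**: a subset of $V$ with at most $k$ items
**Process**:

1. Run JS on each $V_i$ in parallel.
2. Run JS on the union $U$ of the $m$ returned subsets.
3. Among the $m+1$ returned subsets, **return** one with the largest estimate.

### A. Theoretical Analysis

Theorem 5 gives the guarantee of DJS. Its proof uses five lemmas. Lemmas 1 and 2 bound OPT in terms of local quantities. Lemma 3 states what the estimates reveal. Lemmas 4 and 5 extract the local quantities from a run of JS.

Fix an optimal subset $O$. Let $k_i=|O\cap V_i|$ and $I=\{i: k_i>0\}$. Then $|I|\le\mu$ and $\sum_ik_i\le k$.

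**Lemma 1.** *If $S_1,\dots,S_r\subseteq T$, then for any sets $A_1,\dots,A_r$,*

$$f(A_1\cup\dots\cup A_r\mid T)\le\frac1\alpha\sum_{l=1}^rf(A_l\mid S_l).$$

*Proof.* Add the items of $A_1,\dots,A_r$ to $T$ one at a time. An item of $A_l$ is added to a set containing $S_l$ and all earlier items of $A_l$. Apply Eq. (4) to each addition and sum. □

**Lemma 2.** *Let $Z_0\subseteq U$, and for $i\in I$ let $P_i\subseteq U$ and $Z_i\subseteq V_i$. Then*

$$\mathrm{OPT}\le f(Z_0)+\frac1\alpha\sum_{i\in I}\Big(|P_i|\,\Delta_U(Z_0)+f(Z_i\mid P_i)+k_i\,\Delta_{V_i}(Z_i)\Big).$$

*Proof.* Starting from $Z_0$, add the items of all the $P_i$, then all the sets $Z_i$, and finally the items of $O$. The resulting set has value at least OPT. Bound the three increments by Lemma 1, using the base set $Z_0$ for an item of $P_i$, the base set $P_i$ for $Z_i$, and the base set $Z_i$ for an item of $O\cap V_i$. □

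The sets $Z_i$ need not be sent to the final machine, and they may be much larger than $k$.

**Lemma 3.** *Each run of JS estimates $O(kN^4)$ sets. Under order-preserving multiplicative noise and for any $p\in(0,1/2)$, some $M=O(\kappa^2\mu^2N^2\log(N/p))$ ensures the following with probability at least $1-p$. Any two estimates, possibly from different runs, satisfy*

$$G(X)>\beta\,G(X')\ \Longrightarrow\ f(X)\ge f(X'), \tag{7}$$

$$G(X')\le\beta^NG(X)\ \Longrightarrow\ f(X')\le\lambda f(X). \tag{8}$$

*For deterministic noise, $M=1$ suffices.*

*Proof.* The set $Y$ is never high, so $S$ grows whenever line 5 does not return. Lines 2–5 are thus executed at most $k$ times. Each execution makes at most $N$ replacements, and each set has $O(N^3)$ neighbors. This proves the count.

Let $\zeta=1-\beta^{-1/2}=\Theta(1/(\mu N))$. The samples of $F(X)$ lie in an interval of length $2\epsilon f(X)\le\kappa g(X)$. Conditioned on the past, Hoeffding's inequality [7] gives

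$$\Pr\big(|G(X)-g(X)|>\zeta g(X)\big)\le2e^{-2M\zeta^2/\kappa^2}.$$

By a union bound over the $O(mkN^4)$ estimates, with probability at least $1-p$ all of them satisfy $\beta^{-1/2}g(X)\le G(X)\le\beta^{1/2}g(X)$.

On this event, the premise of Eq. (7) gives $g(X)>g(X')$, and Definition 4 excludes $f(X')>f(X)$. The premise of Eq. (8) gives $g(X')\le\beta^{N+1}g(X)$, and Definition 2 yields $f(X')\le\lambda f(X)$. □

From now on, we assume Eqs. (7) and (8). Let $\rho$ be the true value of the output of DJS, and let $G^*$ be its estimate.

Consider one run of JS on a ground set $W$. Call each pass starting at line 2 a *stage*, and number the stages $1,\dots,J$. Let $S_j$ and $Y_j$ be the sets in line 2 of stage $j$. Let $X_j$ be the set at the end of line 4, and put $w_j=|X_j\setminus S_j|$. If the last stage returns in line 3, put $w_J=k$. By construction,

$$S_{j+1}=X_j\ \ (j<J),\qquad Y_1\subseteq\dots\subseteq Y_J,\qquad |S_J|+w_J\ge k.$$

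Also, $G(Y_j)<G(X_j)\le G(Y_{j+1})$ for $j<J$, and $G(Y_J)\le G^*$.

**Lemma 4.** *For every stage $j$, there are a set $T_j\subseteq W$ and a number $\tau_j$ such that*

1) $f(Y_j\cup T_j)\le\tau_j\le\lambda\min\{f(Y_j),\rho\}$*;*
2) $w_j\,\Delta_W(T_j)\le\frac3\alpha\,(\tau_j-f(S_j))$*;*
3) *if $j<J$, then $\tau_j\le\min\{f(S_{j+1}),\rho\}$.*

*Proof.* If the stage returns in line 3, take $T_j=W$ and $\tau_j=f(W)$. Since $G(W)\le\beta^NG(Y_j)\le\beta^NG^*$, Eq. (8) gives 1). Part 2) holds because $\Delta_W(W)=0$, and 3) does not apply.

Otherwise, drop the index $j$. Let $\mathcal L$ consist of the extensions of $S$ and the neighbors of $X$, and let $\tau=\max_{X'\in\mathcal L}f(X')$. The set $X$ is high, none of its neighbors is high, and $Y$ has the largest estimate among the extensions. Thus every $X'\in\mathcal L$ satisfies

$$G(X')\le\beta^{|X|-1}G(Y)<G(X)/\beta.$$

By Eq. (8) and $G(Y)\le G^*$, we get $\tau\le\lambda\min\{f(Y),\rho\}$. By Eq. (7), we get $\tau\le f(X)$. If $j<J$, then $G(X)\le G^*$, so Eq. (7) also gives $\tau\le\rho$. This proves 3) and the second inequality of 1).

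It remains to choose $T$. Let $a=|X\setminus Y|\ge1$, so that $w\le a+1$. If $a=1$, take $T=S$. Then $Y\cup T=Y\in\mathcal L$, $\Delta_W(T)\le\tau-f(S)$ and $w\le2$, as required.

If $a\ge2$, list $X\setminus Y$ as $u_1,\dots,u_a$, and let $y_l=f(u_l\mid Y\cup\{u_1,\dots,u_{l-1}\})$. Let $l<l'$ index the two smallest of these gains, and take $T=X\setminus\{u_l,u_{l'}\}$. Adding back $u_l$ and then $u_{l'}$, Eq. (4) gives

$$f(X)-f(T)\le\frac{y_l+y_{l'}}\alpha\le\frac2{\alpha a}\big(f(X)-f(Y)\big).$$

Let $\eta=\min\{1,2/(\alpha a)\}$. Combining this inequality with $f(T)\ge f(Y)$, we obtain

$$f(T)\ge(1-\eta)f(X)+\eta f(Y)\ge(1-\eta)\tau+\eta f(Y).$$

The set $T=Y\cup T$ and all sets $T\cup\{v\}$ with $v\in W$ are neighbors of $X$. Hence $f(Y\cup T)\le\tau$, and

$$\Delta_W(T)\le\tau-f(T)\le\frac2{\alpha a}\big(\tau-f(Y)\big).$$

Part 2) follows from $w\le3a/2$ and $f(Y)\ge f(S)$. □

The next lemma is the source of the additive constant in Eq. (3). A plateau that JS has crossed lies below $\rho$, so it hides at most $(1-1/\lambda)\rho$. Only the last plateau can hide the larger amount $(\lambda-1)\rho$. We use the last plateau only when JS reached it with few items.

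**Lemma 5.** *Consider a run of JS on $W$. For every integer $1\le t\le\lceil k/2\rceil$, there are a subset $P$ of its output with $|P|\le t$ and a set $Z\subseteq W$ satisfying one of the following:*

$$f(Z\mid P)\le\left(1-\frac1\lambda\right)\rho\quad\text{and}\quad\Delta_W(Z)\le\frac{3\rho}{\alpha t}; \tag{9}$$

$$f(Z\mid P)\le(\lambda-1)\rho\quad\text{and}\quad\Delta_W(Z)\le\frac{6\lambda\rho}{\alpha k}. \tag{10}$$

*There is also a set $Z_0\subseteq W$ with $f(Z_0)\le\lambda\rho$ and $\Delta_W(Z_0)\le3\lambda\rho/(\alpha k)$.*

*Proof.* Part 1) of Lemma 4 gives

$$f(T_j\mid Y_j)\le\tau_j-f(Y_j)\le(1-1/\lambda)\tau_j. \tag{11}$$

Sum part 2) over the first $l$ stages, and use $\tau_j\le f(S_{j+1})$ for $j<l$. For every $l\le J$, this gives

$$\sum_{j=1}^lw_j\,\Delta_W(T_j)\le\frac{3\tau_l}\alpha. \tag{12}$$

Suppose that $|S_J|\ge t$. Let $l<J$ be the first stage with $|S_{l+1}|\ge t$. Then $\sum_{j\le l}w_j\ge t$ and $\tau_l\le\rho$. By Eq. (12), some $j\le l$ has $\Delta_W(T_j)\le3\rho/(\alpha t)$. Take $P=Y_j$ and $Z=T_j$. We have $|P|\le|S_l|+1\le t$, and Eq. (11) with $\tau_j\le\rho$ gives Eq. (9).

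Suppose instead that $|S_J|<t$. Take $P=Y_J$ and $Z=T_J$. Then $|P|\le t$, $w_J\ge k-t+1\ge k/2$ and $\tau_J\le\lambda\rho$. Eq. (11) and part 2) of Lemma 4 give Eq. (10).

Finally, $\sum_{j\le J}w_j\ge k$. By Eq. (12) with $l=J$, some $j$ has $\Delta_W(T_j)\le3\lambda\rho/(\alpha k)$. Take $Z_0=T_j$, whose value is at most $\tau_j\le\lambda\rho$. □

**Theorem 5.** *Let $f$ be monotone, and let the noise be multiplicative and order-preserving. Let $D=\min\{6\sqrt\mu,\,3/(\alpha\epsilon^2)\}$. On any partition and for any $p\in(0,1/2)$, DJS uses $\mathrm{poly}(N,\kappa,\log(1/p))$ evaluations per machine and, with probability at least $1-p$, returns a subset of at most $k$ items with loss at most*

$$\min\left\{\frac{2\epsilon}{1-\epsilon}\cdot\frac\mu\alpha+\frac{\kappa(D+11)}{\alpha^2},\ \ \frac{18}{17}\cdot\frac{\kappa k}{\gamma_{\emptyset,k}}\right\}.$$

*Proof.* Feasibility holds because $|S|\le k-1$ throughout JS. The number of evaluations and the probability come from Lemma 3.

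Fix an integer $x\ge1$. For $i\in I$, apply Lemma 5 to the run on $V_i$ with $t=\min\{xk_i,\lceil k/2\rceil\}$, and obtain $P_i$ and $Z_i$. Then $\sum_i|P_i|\le xk$.

If Eq. (9) holds, then $k_i\Delta_{V_i}(Z_i)\le\max\{3\rho/(\alpha x),\,6k_i\rho/(\alpha k)\}$. Thus, under either Eq. (9) or Eq. (10),

$$f(Z_i\mid P_i)+k_i\Delta_{V_i}(Z_i)\le\rho\cdot\max\left\{\lambda-1,\ 1-\frac1\lambda+\frac3{\alpha x}\right\}+\frac{6\lambda k_i\rho}{\alpha k}.$$

Take $Z_0$ from Lemma 5 applied to the run on $U$. Lemma 2 now yields

$$\mathrm{OPT}\le\rho\left(\lambda+\frac{3\lambda(x+2)}{\alpha^2}+\frac\mu\alpha\max\left\{\lambda-1,\ 1-\frac1\lambda+\frac3{\alpha x}\right\}\right). \tag{13}$$

The integer $x$ appears only in the analysis, so we may choose it in two ways.

First, let $x=\lceil\sqrt\mu\rceil$. Since $1-1/\lambda\le\lambda-1$, the factor multiplying $\rho$ in Eq. (13) is at most

$$\frac{(\lambda-1)\mu}\alpha+\frac{\lambda(6\sqrt\mu+10)}{\alpha^2}.$$

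Second, if $\epsilon>0$, let $x=\lceil1/(\alpha\epsilon^2)\rceil$. Then

$$(\lambda-1)-\left(1-\frac1\lambda\right)\ge\kappa+\frac1\kappa-2=\frac{4\epsilon^2}{1-\epsilon^2}\ge\frac3{\alpha x}.$$

The maximum in Eq. (13) therefore equals $\lambda-1$, and the factor is at most

$$\frac{(\lambda-1)\mu}\alpha+\frac\lambda{\alpha^2}\left(\frac3{\alpha\epsilon^2}+10\right).$$

Together, the two choices bound the loss by $(\lambda-1)\mu/\alpha+\lambda(D+10)/\alpha^2$. We have $\lambda-\kappa=\kappa/(17\mu)$ and $\mu+D+10\le17\mu$, so replacing $\lambda$ by $\kappa$ changes this expression by at most $\kappa/\alpha^2$. As $\kappa-1=2\epsilon/(1-\epsilon)$, the first bound follows.

For the second bound, every singleton is an extension in the first stage on its machine, so its estimate is at most $G^*$. By Eq. (8), its true value is at most $\lambda\rho$. Hence

$$\gamma_{\emptyset,k}\,\mathrm{OPT}\le\sum_{v\in O}f(\{v\})\le k\lambda\rho\le\tfrac{18}{17}\kappa k\rho.$$

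This proves the theorem. □

We now compare Theorem 5 with the lower bounds and with Theorem 1.

**Remark 2.** Under order-preserving multiplicative noise, the following hold.

1) For fixed $\epsilon>0$ and $\alpha$, Theorem 5 and part 1) of Theorem 2 differ by an additive constant. When the parts are large compared with $kb$, the optimal two-round loss is therefore $\frac{2\epsilon}{1-\epsilon}\cdot\frac\mu\alpha+O(1)$ for every message size $b\ge k$.
2) For fixed $\alpha$, parts 1) and 2) of Theorem 2 show that the optimal loss is $\Theta(\epsilon\mu+\sqrt\mu)$, uniformly over $\epsilon\le1/2$.
3) With equal parts and $n\ge m^2k$, DJS has capacity $n/m$. If also $k\gg m^3\log n$ and $n\gg k^2$, Theorem 3 shows that polynomially many rounds at this capacity improve on its guarantee by at most an additive constant, for fixed $\epsilon>0$ and $\alpha$. In particular, the constant loss that random partitions give without noise [1], [11] is no longer attainable.

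**Remark 3.** The bound of Theorem 1 is at least $1.58\,\kappa\min\{m/\alpha,\,k/\gamma_{\emptyset,k}\}$. The second bound of Theorem 5 is always below $1.58\,\kappa k/\gamma_{\emptyset,k}$. If $m\ge144/\alpha^2$, then $(6\sqrt m+11)/\alpha<0.58m$, so the first bound is below $1.58\,\kappa m/\alpha$. In this range, DJS without a margin has a better guarantee than DPONSS with one. For example, for submodular $f$ and $\epsilon=0.1$, the loss bound falls from about $1.93\mu$ to $\frac29\mu+O(1)$.

## V. Noise with a Margin

For completeness, we also improve Theorem 1 under its own hypothesis. The ingredients here are known: majority voting makes comparisons reliable [5], and the order $\sqrt\mu$ for noise-free submodular functions is due to [12]. Lemma 2 extends that order to every $\alpha$.

Modify DJS as follows. Each run starts from $\emptyset$ and performs $k$ greedy steps, each replacing the current set by its best extension. To compare two sets, draw $R$ pairs of evaluations, and choose the first set exactly when it wins more than half of the pairs. The final output is selected by the same comparisons.

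**Theorem 6.** *Let $f$ be monotone, and let the noise have margin $\delta>0$, with no restriction on its magnitude. On any partition and for any $p\in(0,1/2)$, this algorithm uses $O(kN\delta^{-2}\log(N/p))$ evaluations per machine and, with probability at least $1-p$, has loss at most*

$$\min\left\{1+\frac{2\sqrt\mu}\alpha,\ \ \frac\mu{\alpha(1-e^{-\gamma_{\min}})},\ \ \frac k{\gamma_{\emptyset,k}}\right\}.$$

*Proof.* A comparison selects a strictly worse set with probability at most $e^{-2\delta^2R}$, and there are $O(mkN)$ comparisons. Thus some $R=O(\delta^{-2}\log(N/p))$ makes all of them correct with probability at least $1-p$. On this event, the output value $\rho$ is at least the value of every run.

Let $t=\lceil k/\sqrt\mu\rceil\le k$. On machine $i$, one of the first $t$ steps gains at most $\rho/t$. Let $P_i=Z_i$ be the set just before that step. Then $|P_i|\le t-1$ and $\Delta_{V_i}(Z_i)\le\rho/t$. In the same way, the run on $U$ provides a set $Z_0$ with $f(Z_0)\le\rho$ and $\Delta_U(Z_0)\le\rho/k$. By Lemma 2,

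$$\mathrm{OPT}\le\rho+\frac\rho\alpha\left(\frac{\mu(t-1)}k+\frac kt\right)\le\left(1+\frac{2\sqrt\mu}\alpha\right)\rho.$$

For the second bound, Lemma 1 gives an $i$ with $f(O\cap V_i)\ge\alpha\,\mathrm{OPT}/\mu$. As in [3], each greedy step on that machine closes at least a fraction $\gamma_{\min}/k$ of the remaining gap to $f(O\cap V_i)$. Hence $\rho\ge(1-e^{-\gamma_{\min}})f(O\cap V_i)$.

The third bound holds because $\rho$ is at least the value of every singleton. □

**Remark 4.** The bound of Theorem 6 is never larger than that of Theorem 1, and it does not contain the factor $\kappa$. The cost grows as $\delta^{-2}$, whereas Theorem 1 needs $B$ of order $(m\Lambda)^{1/(2\delta)}$. Exact evaluation has every margin $\delta<1/2$, so part 2) of Theorem 2 shows that the order $\sqrt\mu/\alpha$ is optimal for large $\mu$.

## VI. Conclusion

This paper removes the comparison margin from large-scale noisy subset selection. If the noise preserves order in expectation, the best two-round loss is $\frac{2\epsilon}{1-\epsilon}\cdot\frac{\min\{m,k\}}\alpha+O(1)$ for fixed $\epsilon>0$ and $\alpha$, and DJS attains it. With a margin, the linear term disappears and the loss has order $\sqrt{\min\{m,k\}}/\alpha$.

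Our results are theoretical. The number of evaluations used by DJS is a polynomial of high degree, and we have not determined the best dependence of the additive term on $\epsilon$ and $\alpha$. Both questions, along with an empirical study, are left for future work.
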